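\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ave}{ave}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Minimax Estimation of Tree-Aggregated Effects\\ in Gaussian Time Series Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
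\maketitle

\begin{abstract}
Tree-based aggregation lets the data choose the frequency at which lags enter a regression. We ask how accurately any method can estimate the effect of one temporal aggregate from $T$ observations, when the $N$ lag coefficients are built from $s$ unknown tree nodes. We assume IID Gaussian errors and stationary, weakly dependent, strictly exogenous Gaussian covariates with a well-conditioned spectral density. The number of covariates polynomially exceeds $s^2$, and $s\ln N$ lies between multiples of $\ln^2N$ and of the effective sample size. If the covariate of interest is known to enter through the aggregate alone, we find the minimax error for every temporal tree, up to constants that do not depend on the tree. It is a capacity of the network in which one moves by a day, a week, a month, and so on. Two trees with the same $N$ and $s$ can have polynomially different minimax errors, even without that knowledge. For an aggregate of $a$ lags in a same-frequency regression, the oracle rate requires $s\ln N=O(\sqrt{T/a})$, so the usual condition $s\ln N=o(\sqrt T)$ is not sufficient.
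\end{abstract}

\paragraph{Keywords.} Effective conductance, minimax lower bound, mixed-frequency data, temporal aggregation
\paragraph{JEL-Classification.} C13, C22, C55

\section{Introduction}

Many effects of interest in finance and macroeconomics belong to temporal aggregates. The heterogeneous autoregressive (HAR) model of \citet{Corsi} measures the effect of last month's average volatility, and mixed-frequency regressions \citep{MIDAS} relate output growth to a quarter of daily financial data. Such effects are often estimated alongside many controls, each of which may act at a daily, weekly or lower frequency. In this paper, we determine how much precision is lost by not knowing which controls matter and at which frequencies.

Our starting point is the StarTime model of \citet{CSW}, who build on the tree parametrization of \citet{YanBien}. The lags of each covariate are the leaves of a temporal tree, and the coefficient vector is a combination of a few nodes. \citet{CSW} state prediction and estimation bounds for their penalized estimator, in which the tree appears only through the number of active nodes and a compatibility constant. They close by suggesting that inference for sparse time series models can be extended to allow for aggregation. Related work on trees treats the control of false splits \citep{Shao} and group recovery \citep{LiWang}. We know of no minimax theory for an individual aggregated effect in this model.

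Without aggregation, the limits of inference are well understood. With $T$ independent and identically distributed (IID) observations, $N$ regressors and $s$ non-zero coefficients, debiased estimators are asymptotically normal if $s\ln N=o(\sqrt T)$ \citep{ZhangZhang,vdG,JM14}. \citet{CaiGuo} show that the shortest honest confidence interval for one coefficient has length of order
\begin{equation}\label{eq:CG}
T^{-1/2}+s\ln N/T
\end{equation}
when the design covariance is unknown and $N$ polynomially exceeds $s^2$. Known covariances and sparse precision matrices improve on this rate \citep{JM18,BFZ}, and \citet{XieHuang} treat general linear functionals. For time series, \citet{Adamek}, \citet{Hecq} and \citet{Babii} give sufficient conditions for valid inference. None of these results says how the best possible error depends on the frequencies at which the controls may act.

We answer this question for stationary, strictly exogenous Gaussian covariates and IID Gaussian errors, under the eigenvalue, mixing and dimension conditions of Section \ref{sec:theory}. Theorem \ref{th:known} takes the covariate of interest to enter through one known node. For every tree, the minimax error is then of the order of a capacity in a \emph{calendar network}, which links two dates whenever their distance is the span of a tree level. Corollary \ref{cor:explicit} evaluates this capacity. Theorem \ref{th:unknown} lets the aggregation of the covariate of interest be unknown as well. It gives the exact order for trees with bounded branching and for long two-level trees, and bounds for all other trees.

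The answer departs from \eqref{eq:CG} in both directions. Suppose that a quarter has $m$ days, that the controls may act daily or quarterly, and that the covariate of interest acts quarterly. Its standardized effect has minimax error of order
\begin{equation}\label{eq:intro}
T^{-1/2}+\frac{(s\ln N)^{1/2}}{T^{3/4}}+\frac{s\ln N}{m^{1/4}\,T},
\end{equation}
which can be polynomially smaller than \eqref{eq:CG}. If all dyadic frequencies are added to the tree, at most a logarithm of this gain survives. In same-frequency regressions, by contrast, long aggregates can rule out the oracle rate even though $s\ln N=o(\sqrt T)$ (Corollary \ref{cor:threshold}). This restricts the extension proposed by \citet{CSW}, whichever estimator is used.

Several tools are borrowed. The lower bound hides confounding in a random set of controls, as in \citet{Ren} and \citet{CaiGuo}. The estimator corrects a pilot fit with balancing weights, as in \citet{JM14} and \citet{AIW}, and \citet{JM18} note that covariates without responses can help in such a correction. Matching bounds for a linear functional by convex duality follows \citet{Donoho}, and avoiding contaminated frequencies recalls band spectrum regression \citep{Engle}. Our contribution is to show that undetectable confounding is a flow on the calendar network, and that every potential on this network yields an estimator. The second step uses a randomization of the calendar and needs no sparsity of the precision matrix.

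Section \ref{sec:model} sets out the model and the network, and Section \ref{sec:estimator} constructs the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:illus} works through two examples, and Section \ref{sec:concl} lists open questions.

\section{Aggregated Effects in Time Series Regressions}\label{sec:model}

We describe the regression, its tree structure, and the network that governs the minimax error.

\subsection{The Regression Model}

Let $\bs x_\tau=(x^{[1]}_\tau,\dots,x^{[D]}_\tau)^\top$ collect $D\ge2$ covariates, recorded $m\ge1$ times per period of the response. With $P$ lags of each covariate,
\begin{equation}\label{eq:model}
y_t=\sum_{i=1}^D\sum_{j=1}^P\beta^{[i]}_jx^{[i]}_{mt-j}+\varepsilon_t=\bs z_{mt}^\top\bs\beta+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $\bs z_\tau=(x^{[i]}_{\tau-j})_{i\le D,\,j\le P}$ has dimension $N=DP$. We observe $y_1,\dots,y_T$ and $\bs x_{1-P},\dots,\bs x_{mT-1}$, and hence $\bs z_\tau$ for all $1\le\tau\le mT$. The first covariate is of interest and the others are controls. Shifting the dates of the covariates turns a nowcast into a forecast and does not affect our results.

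\begin{example}[Same-Frequency Regressions]\label{ex:same}
With $m=1$ and $P=20$, a daily response may depend on daily, weekly and monthly averages of many other series, as in a HAR specification.
\end{example}

\begin{example}[Mixed-Frequency Regressions]\label{ex:mixed}
With $P=m=60$, a quarterly response depends on one quarter of daily data. This is the lag window that \citet{CSW} use for daily predictors of GDP growth.
\end{example}

\subsection{Temporal Trees and Calendar Networks}

\textit{Temporal Tree.} Each covariate has a copy of the same tree with $L$ levels. A node at level $k+1$ joins $K_k\ge2$ consecutive nodes at level $k$. A node at level $k$ is thus an interval of $a_k$ lags, its \emph{span}, where $a_1=1$, $a_{k+1}=K_ka_k$ and $a_L=P$. Days, weeks, months and a quarter correspond to spans $1,5,20,60$. We write $|v|$ for the span of node $v$ and $\bs1_v$ for its indicator, viewed in $\mathbb R^N$ or $\mathbb R^P$ as needed. The matrix $\bs A$ has the $M\le2N$ indicators as its columns, and $\bs\beta=\bs A\bs\gamma$.

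\textit{Aggregated Effect.} Fix a node $u=\{j_0+1,\dots,j_0+a\}$ of the first covariate, at level $l$, so that $a=a_l$. The target is its average coefficient
\[
\theta=\frac1a\sum_{j\in u}\beta^{[1]}_j .
\]
We call $\sqrt a\,\theta$ the standardized effect, since it multiplies an aggregate whose variance is of order one. Our results involve two scales,
\begin{equation}\label{eq:scales}
e_k=\frac1{\sqrt{a_kT}},\qquad\delta=\frac{s\ln N}{\sqrt m\,T},
\end{equation}
where $s$ bounds the number of active nodes. The \emph{oracle rate} $e_l$ is the error in $\theta$ when there are no nuisance coefficients. The scale $\delta$ measures the confounding that can escape detection.

\textit{Calendar Network.} Join two integers by an edge if their distance is one of $a_1,\dots,a_l$. A \emph{potential} is a sequence $\Phi$ on $\mathbb Z$ with $\Phi(0)=1$ and $\Phi(j)=0$ for $|j|\ge a$. With $\nabla_b\Phi(j)=\Phi(j+b)-\Phi(j)$, define
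\begin{equation}\label{eq:cap}
\cE(\Phi)=\frac{\|\nabla_1\Phi\|_2}{\sqrt T}+\delta\max_{k\le l}\frac{\|\nabla_{a_k}\Phi\|_2}{\sqrt{a_k}},
\qquad
\capa=\min_{\Phi\text{ potential}}\cE(\Phi).
\end{equation}
The capacity is the value of a convex program in $2a-2$ variables and does not depend on the data.

\begin{remark}
Given a probability vector $\bs\pi$ on the levels, put conductance $1/T$ on every unit edge and add $\pi_k\delta^2/a_k$ on every edge of length $a_k$. Then $\cE(\Phi)^2$ is within a factor two of the largest Dirichlet energy of $\Phi$ over $\bs\pi$. By the minimax theorem and Dirichlet's principle \citep[Chapter 2]{LyonsPeres}, $\capa^2$ is within a factor two of the largest effective conductance between $0$ and $\{|j|\ge a\}$. This explains the terminology but is not needed in the proofs.
\end{remark}

\section{Debiasing through Calendar Randomization}\label{sec:estimator}

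We construct an estimator of $\sum_{j=1}^P\zeta_j\beta^{[1]}_j$ for a given sequence $\zeta$ on $\mathbb Z$, and then choose $\zeta$. Write this functional as $\bar{\bs\zeta}^\top\bs\beta$ with $\bar{\bs\zeta}\in\mathbb R^N$.

\subsection{Estimator}

Let $q\ge2P$ be an integer gap beyond which the covariates are nearly independent (Assumption \ref{as:dgp}), and set
\[
n=1+\lceil(q+P)/m\rceil,\qquad T_0=\lfloor T/2\rfloor,\qquad B=\lfloor T/(4n)\rfloor .
\]

\textit{Pilot.} Let $\tilde{\bs\beta}$ minimize $\sum_{t\le T_0}(y_t-\bs z_{mt}^\top\bs\beta)^2$ over all $\bs\beta=\bs A\bs\gamma$ with $\|\bs\gamma\|_0\le s$.

\textit{Random Segments.} Draw $U_1,\dots,U_B$ uniformly from $\{0,\dots,m-1\}$, independently of each other and of the data. Let $J_p$ consist of the $mn$ consecutive dates that start at $m(T_0+(2p-1)n)-U_p$. Put $J=\bigcup_{p\le B}J_p$, and let $\ave$ denote the average over $\tau\in J$. Each segment contains $n$ response dates $mt$, at positions $U_p,U_p+m,\dots$, counted from zero.

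\textit{Balancing.} Let $(w_\tau)_{\tau\in J}$ solve the strictly convex program
\begin{equation}\label{eq:balance}
\min\ \ave(w^4)\quad\text{s.t.}\quad
\bigl|\bs1_v^\top\{\ave(w\bs z)-\bar{\bs\zeta}\}\bigr|\le\mu|v|^{1/2}\ \text{ for all nodes }v,
\end{equation}
with $w=0$ if the program is infeasible. The estimator is
\begin{equation}\label{eq:est}
\hat\theta_\zeta=\bar{\bs\zeta}^\top\tilde{\bs\beta}+\frac1{Bn}\sum_{t:\,mt\in J}w_{mt}\,(y_t-\bs z_{mt}^\top\tilde{\bs\beta}).
\end{equation}

Balance is imposed over all dates in $J$, whereas \eqref{eq:est} uses only the response dates. The randomization links the two. By stationarity, the covariates in a segment do not reveal $U_p$, so the response dates behave as a random sample of the balanced dates.

\subsection{Tuning Parameters}

Let $\iota_b$ be the indicator sequence of $\{1,\dots,b\}$ and let $*$ denote convolution. We take $\mu=C_1G(\zeta)\sqrt{\ln N/(mT)}$ for a large constant $C_1$, where
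\begin{equation}\label{eq:G}
G(\zeta)^2=\max_{k\le L}\frac1{a_k}\Bigl\{\|\zeta*\iota_{a_k}\|_2^2+\frac2P\sum_{b=1}^{a_k-1}\|\zeta*\iota_b\|_2^2\Bigr\}.
\end{equation}
The obvious choice is $\zeta=\bs1_u/a$. If $\bs\beta^{[1]}=\theta\bs1_u$, however, any potential gives another valid choice,
\begin{equation}\label{eq:zeta}
\zeta_{j_0+j}=\Phi(j-1)-\Phi(j),\qquad j\in\mathbb Z,
\end{equation}
because these entries sum to one over $u$. For the tent $\Phi_r(j)=(1-|j|/r)_+$ with integer $r$, the sequence \eqref{eq:zeta} contrasts $r$ lags just inside $u$ with $r$ lags just outside. It acts as a regression discontinuity design in the lag dimension. Controls with spans far above $r$ affect both sides almost equally, while those with spans far below $r$ average out.

\section{Theoretical Properties}\label{sec:theory}

We state the assumptions, followed by the minimax errors with known aggregation (Theorem \ref{th:known}) and unknown aggregation (Theorem \ref{th:unknown}) of the first covariate. Appendix \ref{app:lemmas} contains the lemmas and Appendix \ref{app:proofs} the proofs of the main results.

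Fix $\alpha\in(0,1/4]$, $\nu\ge2$ and $\kappa\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on these three numbers, unless stated otherwise, and $f\asymp g$ means $cg\le f\le Cg$. In particular, the constants do not depend on the tree or on $m$.

\begin{assumption}[Covariates and Errors]\label{as:dgp}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The process $\bs x_\tau$ is centered, stationary and Gaussian. Its spectral density matrix, scaled to equal $\bs I$ for standard white noise, has eigenvalues in $[1/\nu,\nu]$.
\item The $\beta$-mixing coefficient $\mathfrak b(q)$ between $(\bs x_\tau)_{\tau\le0}$ and $(\bs x_\tau)_{\tau\ge q}$ satisfies $T\mathfrak b(q)\le\alpha/2$.
\item The errors are IID $\mathcal N(0,\sigma^2)$ with $\sigma^2\le\nu$, and are independent of the covariates.
\end{enumerate}
\end{assumption}

Spectral bounds as in (i) are used by \citet{Basu}. They take the place of a compatibility condition, and the spectral density is otherwise unknown. Part (ii) holds for moving averages of order below $q$. If the mixing coefficient at gap $h$ is at most $CD\exp(-ch)$, it holds with $q$ of order $P+\ln(DT)$.

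\begin{assumption}[Sparsity]\label{as:sparse}
$\bs\beta=\bs A\bs\gamma$ for some $\bs\gamma$ with $\|\bs\gamma\|_0\le s$.
\end{assumption}

Let $\cM$ be the set of models \eqref{eq:model} that satisfy Assumptions \ref{as:dgp} and \ref{as:sparse}. Let $\cM_u\subset\cM$ contain those with $\bs\beta^{[1]}=\theta\bs1_u$. In $\cM_u$, the researcher specifies the aggregate of interest and leaves the controls to the data. For either class, the minimax error is
\[
\cR(\cdot)=\inf\bigl\{r>0:\text{ some }\hat\theta\text{ has }\PP(|\hat\theta-\theta|>r)\le\alpha\text{ throughout the class}\bigr\}.
\]
Estimators may be randomized and may use the parameters that define the class. Thus $\cR$ is also the smallest half-length of an honest fixed-length confidence interval.

\begin{assumption}[Dimensions]\label{as:dim}
(i) $ns\ln N\le c_0T$, for a sufficiently small $c_0=c_0(\alpha,\nu)\le1/8$. (ii) $s\ge6\ln N$ and $D\ge s^2N^\kappa$.
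\end{assumption}

Part (i) is the usual condition for sparse estimation, with effective sample size $T/n$. Part (ii) is used for the lower bounds. Its second half parallels the requirement of \citet{CaiGuo} that sparsity lie polynomially below the square root of the dimension.

\begin{theorem}\label{th:known}
Under Assumption \ref{as:dim}, for every temporal tree and every node $u$,
\[
\cR(\cM_u)\asymp\capa .
\]
The upper bound is attained by \eqref{eq:est}, with $\zeta$ obtained through \eqref{eq:zeta} from a minimizer in \eqref{eq:cap}.
\end{theorem}

Levels above $u$ therefore do not affect the order of the error, but levels below $u$ can. The next result shows how.

\begin{corollary}\label{cor:explicit}
Let Assumption \ref{as:dim} hold, and put $\Delta_k=e_{k+1}+\sqrt{\delta e_{k+1}}+\delta K_k^{-1/4}$ for $k<l$.
\begin{enumerate}[label=(\roman*)]
\item For every tree and $l\ge2$,
\[
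\frac{c}{\ln(2a)}\min_{k<l}\Delta_k\le\cR(\cM_u)\le C\min_{k<l}\Delta_k .
\]
\item For every tree, $\cR(\cM_u)\ge c\,(e_l+\sqrt{\delta e_l}+\delta a^{-1/4})$. This is the exact order if $l=2$.
\item If $K_1,\dots,K_{l-1}\le\bar K$, then, with constants that also depend on $\bar K$,
\[
\cR(\cM_u)\asymp e_l+\frac{\delta}{\ln(2+\min\{a,\delta/e_l\})}.
\]
\end{enumerate}
\end{corollary}

The quantity $\Delta_k$ is the error of a tent whose width lies between $a_k$ and $a_{k+1}$. A large branching factor leaves a range of widths far from every span in the tree, and this reduces the bias. Part (ii) with $a=m$ gives \eqref{eq:intro}. Under bounded branching there is no such range, and averaging over many widths gains only a logarithm.

\begin{theorem}\label{th:unknown}
Let Assumption \ref{as:dim} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For every tree, $c\capa\le\cR(\cM)\le C(e_l+\delta)$.
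\item If $K_1,\dots,K_{l-1}\le\bar K$, then $\cR(\cM)\asymp e_l+\delta$, with constants that also depend on $\bar K$.
\item If $L=l=2$ and $P\ge s^3\ln N$, then $\cR(\cM)\asymp e_2+\sqrt{\delta e_2}+\delta P^{-1/4}$.
\end{enumerate}
\end{theorem}

Under bounded branching and $\delta\ge e_l$, knowing how the first covariate is aggregated is therefore worth exactly the logarithm in Corollary \ref{cor:explicit}(iii). For the root of a long two-level tree, it does not change the order of the error. The point at which the oracle rate is lost is the same in all cases.

\begin{corollary}\label{cor:threshold}
Along any sequence of problems satisfying Assumption \ref{as:dim}, with arbitrary trees, each of $\cR(\cM)$ and $\cR(\cM_u)$ is $O(e_l)$ if and only if $s\ln N=O(\sqrt{mT/a})$.
\end{corollary}

\begin{remark}
The lower bounds use only $\sigma^2=1$, disjoint active nodes, and covariates that are individually white noise and jointly independent at gaps of $2P$ or more. They hold in every class that contains these models, including classes with heavy tails or serially correlated errors. The upper bounds rely on Assumption \ref{as:dgp} and do not cover lagged responses.
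\end{remark}

\section{Illustrations}\label{sec:illus}

We evaluate the results along two sequences, with $q=2P$ and $\kappa=1/20$. Both satisfy Assumption \ref{as:dim} for large $T$. They are chosen to separate the rates and are not calibrated to data.

\subsection{Same-Frequency Regressions}

As in Example \ref{ex:same}, let $m=1$. Take $a=P\asymp T^{1/3}$, $s\asymp T^{2/5}$ and $D=T$. Then $s\ln N=o(\sqrt T)$, but $\delta/e_l\asymp T^{1/15}\ln T$. By Corollary \ref{cor:explicit}(ii), every estimator misses the oracle rate by a polynomial factor, whatever the tree. This does not contradict \citet{Adamek} or \citet{Babii}. Their dependence conditions are uniform over the regressors, whereas the memory of a moving sum grows with its span.

\subsection{Mixed-Frequency Regressions}

As in Example \ref{ex:mixed}, let $a=P=m$. Take $m$ to be a power of two of order $T^3$, with $s\asymp T^{3/4}$ and $D=T^2$. Table \ref{tab:rates} compares two trees. They have the same $N$ and $s$, and their numbers of nodes differ by less than a factor two. The benchmark \eqref{eq:CG} equals $T^{-1/4}\ln T$ and is the correct order in only one of the four cases. Beating it is possible because stationarity at the high frequency restricts the covariance of the lags.

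\begin{table}[h]
\centering
\caption{Exact order of the minimax error $\sqrt a\,\cR$ of the standardized effect.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Tree & Known aggregation ($\cM_u$) & Unknown aggregation ($\cM$)\\
\midrule
Two levels & $T^{-3/8}(\ln T)^{1/2}$ & $T^{-3/8}(\ln T)^{1/2}$\\
Binary & $T^{-1/4}$ & $T^{-1/4}\ln T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

In Gaussian regressions with many strictly exogenous, tree-aggregated controls, the minimax error for a specified aggregate is of the order of a capacity of the calendar network. Adding intermediate frequencies to a tree at most doubles its number of nodes, yet it can raise this error by a power of the sample size. The choice of tree therefore matters for inference in a way that parameter counts do not show.

Some questions remain open. When the aggregation of the first covariate is unknown and the branching factors are large, we have the exact order only in special cases. The pilot is a best-subset fit, and we make no claim about its computing time. Any pilot computed from the first half of the sample, with $O(s)$ active nodes and the accuracy of Lemma \ref{lem:pilot}, can replace it. Finally, it would be useful to extend the upper bounds to the near-epoch dependent processes considered by \citet{CSW}.

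\appendix
\section{Theory}

We write $\|\cdot\|$ for the $\ell_2$-norm and extend vectors in $\mathbb R^P$ by zero to sequences on $\mathbb Z$. Since $q\ge2P$, we have $3P/m\le n$.

\subsection{Preliminary Results}\label{app:lemmas}

\begin{lemma}[Flows]\label{lem:flow}
There are sequences $f_1,\dots,f_l$, supported in $(-P,2P)$, such that
\[
\sum_{k\le l}\sqrt{a_k}\,\|f_k\|\le\delta,\qquad
\Bigl\|\frac{\capa}{4}\bs1_u-\sum_{k\le l}f_k*\iota_{a_k}\Bigr\|\le\frac1{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $W=\{-a+1,\dots,2a-1\}$. For any $\Phi:W\to\mathbb R$, let $\nabla^W_b\Phi$ collect the differences with both endpoints in $W$, and define $\cE_W$ from these as in \eqref{eq:cap}. We first show that
\begin{equation}\label{eq:local}
\capa\cdot|\Phi(a)-\Phi(0)|\le4\,\cE_W(\Phi).
\end{equation}
Put $\Psi(j)=\Phi(j+a)-\Phi(j)$ for $|j|<a$ and $\Psi(j)=0$ otherwise. Put $\tilde\Psi(j)=(1-|j|/a)_+\Psi(j)$. Let $b\in\{a_1,\dots,a_l\}$. As $b$ divides $a$, telescoping gives $\|\Psi\|\le(a/b)\|\nabla^W_b\Phi\|$. The cutoff is bounded by one and has slope at most $1/a$, so
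\[
|\nabla_b\tilde\Psi(j)|\le|\nabla_b\Psi(j)|\,\mathbb I(|j|<a,\,|j+b|<a)+\frac ba\bigl(|\Psi(j)|+|\Psi(j+b)|\bigr).
\]
Each of the two terms has norm at most $2\|\nabla^W_b\Phi\|$. Hence $\cE(\tilde\Psi)\le4\cE_W(\Phi)$. Since $\tilde\Psi(0)=\Phi(a)-\Phi(0)$ and $\tilde\Psi$ vanishes for $|j|\ge a$, homogeneity of $\cE$ gives \eqref{eq:local}.

Now $\cE_W(\Phi)$ is the value at $(\nabla^W_1\Phi,\nabla^W_{a_1}\Phi,\dots,\nabla^W_{a_l}\Phi)$ of the norm $T^{-1/2}\|g_0\|+\delta\max_{k\ge1}a_k^{-1/2}\|g_k\|$. Its dual norm is $\max\{\sqrt T\|f_0\|,\ \delta^{-1}\sum_{k\ge1}\sqrt{a_k}\|f_k\|\}$. By \eqref{eq:local} and the Hahn--Banach theorem, some $(f_0,\dots,f_l)$ of dual norm at most one satisfies
\[
\frac{\capa}4\{\Phi(a)-\Phi(0)\}=\langle f_0,\nabla^W_1\Phi\rangle+\sum_{k=1}^l\langle f_k,\nabla^W_{a_k}\Phi\rangle\quad\text{for all }\Phi .
\]
For $i\in\mathbb Z$ take $\Phi(j)=\mathbb I(j\ge i)$, so that $\nabla_b\Phi(j)=\iota_b(i-j)$. This yields $(\capa/4)\iota_a=f_0*\iota_1+\sum_{k\ge1}f_k*\iota_{a_k}$. Shifting all sequences by $j_0$ proves the lemma, because $j_0+W\subset(-P,2P)$.
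\end{proof}

\begin{lemma}[Undetectable Confounding]\label{lem:lower}
Let Assumption \ref{as:dim} hold. Let $\bs\xi\in\mathbb R^P$ be a linear combination of at most $s/2$ node indicators. Suppose that $f_1,\dots,f_l$ are supported in $(-P,2P)$ and satisfy
\[
\sum_k\sqrt{a_k}\,\|f_k\|\le\delta,\qquad\Bigl\|\bs\xi-\sum_kf_k*\iota_{a_k}\Bigr\|\le T^{-1/2}.
\]
Then the minimax error over the models in $\cM$ with $\bs\beta^{[1]}\in\operatorname{span}(\bs\xi)$ is at least $c\,|a^{-1}\sum_{j\in u}\xi_j|$.
\end{lemma}

\begin{proof}
\textit{Step 1: Two families of models.} Put $\epsilon=\kappa/400$ and $\eta^2=\epsilon\ln N/T$. Let $s_k=\lceil s\sqrt{a_k}\|f_k\|/(4\delta)\rceil$. Since $L\le\log_2N\le s/4$, we have $\bar s:=\sum_ks_k\le s/2$. Form $\bar s$ disjoint groups of $d=\lceil D/s\rceil$ controls each, which is possible as $\bar sd\le(D+s)/2\le D-1$. Assign $s_k$ groups to level $k$. For a group $g$ assigned to level $k$, define
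\[
\phi_g=\frac{\eta}{\sqrt{a_k}}\,\iota_{a_k},\qquad\psi_g=\frac{\epsilon\sqrt{a_k}}{4\eta s_k}\,f_k .
\]
By \eqref{eq:scales} and the support of $f_k$,
\begin{equation}\label{eq:psi}
\|\psi_g\|^2\le\frac{\eta^2}m,\qquad\|\psi_g\|_1^2\le\frac{3P\eta^2}m\le n\eta^2,\qquad
\sum_g\phi_g*\psi_g=\frac\epsilon4\sum_kf_k*\iota_{a_k}=:\varrho .
\end{equation}
Assumption \ref{as:dim}(i) also gives $\bar sn\eta^2\le\epsilon$.

Let $S=(i_g)$ select one control from each group. Under $\PP_{S,\pm}$, the covariates are jointly Gaussian, each is standard white noise, and the controls are mutually independent. The only non-zero cross-covariances are
\[
\Cov(x^{[i_g]}_\tau,x^{[1]}_{\tau-j})=\pm\psi_g(j).
\]
The eigenvalues of the implied spectral density differ from one by at most $(\sum_g\|\psi_g\|_1^2)^{1/2}\le\sqrt\epsilon\le1/2$. So the process exists and satisfies Assumption \ref{as:dgp}(i). Its autocovariances vanish at lags $2P$ and beyond, so $\mathfrak b(q)=0$.

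Set $\sigma^2=1$ and $\bs\beta^{[i_g]}=\phi_g$, with zero coefficients for the other controls. Set $\bs\beta^{[1]}=\bs0$ under $\PP_{S,+}$ and $\bs\beta^{[1]}=\epsilon\bs\xi/2$ under $\PP_{S,-}$. All these models lie in $\cM$. Let $\bar\PP_\pm$ be the law of the data when $S$ is uniform. The law of $(x^{[1]},y)$ under $\PP_{S,\pm}$ does not depend on $S$. Let $\QQ_\pm$ be the product of this law and the law of independent white noise controls.

\textit{Step 2: $\bar\PP_\pm$ is close to $\QQ_\pm$.} Fix the sign. Let $\bs V$ stack the observed values of $x^{[1]}$ and of
\[
y_t-(\bs\beta^{[1]}*x^{[1]})_{mt}=\sum_g(\phi_g*x^{[i_g]})_{mt}+\varepsilon_t .
\]
This is an invertible transformation of $(x^{[1]},y)$. Given the observed controls, the two parts of $\bs V$ are independent, with covariances at least $\bs I/2$ and equal to $\bs I$, respectively. Hence $\Cov(\bs V)\succeq\bs I/2$.

Let $\bs C_g=\Cov(\bs V)^{-1/2}\Cov(\bs V,x^{[i_g]})$, where $x^{[i_g]}$ is restricted to its at most $2mT$ observed dates. The matrix $(\phi_g(mt-\tau))_{t,\tau}$ has row sums $\eta\sqrt{a_k}$ and column sums at most $\eta n/\sqrt{a_k}$. Its squared operator norm is thus at most $n\eta^2$. Together with \eqref{eq:psi}, this gives
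\[
\|\bs C_g\|_F^2\le2(2mT\|\psi_g\|^2+T\eta^2)\le6\epsilon\ln N,\qquad
\sum_g\|\bs C_g\|_{\mathrm{op}}^2\le4\bar sn\eta^2\le\tfrac12 .
\]

After whitening $\bs V$, we have $\QQ_\pm=\mathcal N(\bs0,\bs I)$ and $\PP_{S,\pm}=\mathcal N(\bs0,\bs I+\bs F_S)$. The only non-zero blocks of $\bs F_S$ are $\bs C_g$ in position $(\bs V,x^{[i_g]})$ and their transposes, so $\|\bs F_S\|_{\mathrm{op}}<1$. Gaussian integration yields
\[
\int\frac{d\PP_{S,\pm}\,d\PP_{S',\pm}}{d\QQ_\pm}
=\det(\bs I-\bs F_S\bs F_{S'})^{-1/2}
=\det\Bigl(\bs I-\sum_{g:\,i_g=i_g'}\bs C_g\bs C_g^\top\Bigr)^{-1}
\le N^{12\epsilon\,\#\{g:\,i_g=i_g'\}},
\]
where we used $(1-\lambda)^{-1}\le\exp(2\lambda)$ on $[0,1/2]$. For independent uniform $S$ and $S'$, the number of matches is binomial with parameters $\bar s$ and $1/d$. Moreover, $\bar s/d\le s^2/D\le N^{-\kappa}$, and $N^{12\epsilon}-1\le(12\epsilon/\kappa)N^\kappa$ by concavity. Therefore
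\[
1+\chi^2(\bar\PP_\pm,\QQ_\pm)\le\exp\{\bar s(N^{12\epsilon}-1)/d\}\le\exp(0.03),
\]
and the total variation distance between $\bar\PP_\pm$ and $\QQ_\pm$ is at most $0.09$.

\textit{Step 3: $\QQ_+$ is close to $\QQ_-$.} Under $\PP_{S,\pm}$, the processes $x^{[i_g]}\mp\psi_g*x^{[1]}$ are independent of $x^{[1]}$, and their joint law does not depend on the sign. Given the whole path of $x^{[1]}$, the responses are thus Gaussian with the same covariance under both signs, and this covariance is at least $\bs I$. Their means are $(\varrho*x^{[1]})_{mt}$ and $((\epsilon\bs\xi/2-\varrho)*x^{[1]})_{mt}$. The Kullback--Leibler divergence between $\QQ_+$ and $\QQ_-$ is therefore at most
\[
\tfrac12T\|2\varrho-\epsilon\bs\xi/2\|^2\le\epsilon^2/8 .
\]
By Pinsker's inequality, their total variation distance is at most $\epsilon/4$.

It follows that $\bar\PP_+$ and $\bar\PP_-$ are less than $1/4$ apart in total variation. Their values of $\theta$ differ by $(\epsilon/2)|a^{-1}\sum_{j\in u}\xi_j|$. An estimator whose error is below half of this with probability $1-\alpha$ would force a distance of at least $1-2\alpha\ge1/2$.
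\end{proof}

\begin{lemma}[Node Representation]\label{lem:rep}
If $\bs h=\bs A\bs\gamma$ with $\|\bs\gamma\|_0\le2s$, then $\bs h=\bs A\bs\gamma'$ for some $\bs\gamma'$ with $\sum_v|v|^{1/2}|\gamma'_v|\le C\sqrt s\,\|\bs h\|$. The constant is absolute.
\end{lemma}

\begin{proof}
Call $\sum_v|v|^{1/2}|\gamma'_v|$ the cost of a representation. For an active node $v$, call the maximal active nodes strictly inside $v$ its \emph{holes}. Let $d_v$ be their number and let $E_v$ be $v$ with its holes removed. The sets $E_v$ are disjoint, $\bs h$ is constant on each and zero elsewhere, and $\sum_v(1+d_v)\le4s$. By the Cauchy--Schwarz inequality, it suffices to represent the indicator of each non-empty $E=E_v$ at cost $C\sqrt{(1+d)|E|}$, where $d=d_v$.

We use a Calder\'on--Zygmund stopping argument. Let $\mathcal Q$ be the set of maximal nodes $v'\subseteq v$ with $|v'\cap E|\ge|v'|/2$. These nodes are disjoint, cover $E$, and have total span at most $2|E|$. None lies inside a hole. The indicator of $E$ is thus the sum of their indicators minus those of the holes they contain. These holes have total span at most $|E|$ and cost at most $\sqrt{d|E|}$. If $\mathcal Q=\{v\}$, the remaining cost is at most $\sqrt{2|E|}$.

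Otherwise $d\ge1$, and the parent of any member of $\mathcal Q$ meets $E$ in less than half of its span. More than half of its children then meet a hole. Each such child contains that hole, since a larger hole would contain the parent. Hence $\mathcal Q$ has at most $2d$ members on each level. Spans at least double between levels, so the members with span at most $|E|/d$ cost at most $7\sqrt{d|E|}$. The others cost at most $2|E|/\sqrt{|E|/d}=2\sqrt{d|E|}$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:HW}
Let $\bs X_1$ and $\bs X_2$ be centered, jointly Gaussian vectors of equal length with $\Cov(\bs X_i)\preceq\bs\Gamma_i$. For $\lambda>0$, with probability at least $1-2\exp(-\lambda)$,
\[
|\bs X_1^\top\bs X_2-\E\bs X_1^\top\bs X_2|\le C\sqrt{\lambda\tr(\bs\Gamma_1\bs\Gamma_2)}+C\lambda\sqrt{\lambda_{\max}(\bs\Gamma_1\bs\Gamma_2)} .
\]
\end{lemma}

\begin{proof}
Write $\bs X_i=\bs F_i\bs g$ with $\bs g$ standard Gaussian, and put $\bs F=\bs F_1^\top\bs F_2$. The Hanson--Wright inequality \citep{RV} bounds the deviation of $\bs g^\top\bs F\bs g$ by $C(\sqrt\lambda\|\bs F\|_F+\lambda\|\bs F\|_{\mathrm{op}})$ with the stated probability. The squares of these norms are the trace and the largest eigenvalue of $\Cov(\bs X_1)\Cov(\bs X_2)$. Both are monotone in each positive semidefinite factor.
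\end{proof}

\begin{lemma}[Pilot Error]\label{lem:pilot}
Under Assumption \ref{as:dim}(i), for every model in $\cM$, with probability at least $1-\alpha/12$,
\begin{equation}\label{eq:pilot}
\|\tilde{\bs\beta}-\bs\beta\|^2\le Cs\ln N/T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bs X_0$ have rows $\bs z_{mt}^\top$ for $t\le T_0$. The error $\tilde{\bs\beta}-\bs\beta$ lies in a union $\mathcal H$ of at most $M^{2s}$ subspaces of dimension at most $2s$. For a fixed unit vector $\bs h$, the entries of $\bs X_0\bs h$ have variances in $[1/\nu,\nu]$. Each date enters at most $n$ lag windows, so $\Cov(\bs X_0\bs h)\preceq\nu n\bs I$. Lemma \ref{lem:HW}, with both $\bs\Gamma_i$ equal to this covariance, shows that $\|\bs X_0\bs h\|^2/T_0$ deviates from its mean by at most $C(\sqrt{n\lambda/T}+n\lambda/T)$.

Take $\lambda=Cs\ln N$ and a union bound over $1/4$-nets, of size at most $9^{2s}$, of the unit spheres of the subspaces. The supremum of the absolute value of a quadratic form over a sphere is at most twice its maximum over such a net. For small $c_0$, we obtain $\|\bs X_0\bs h\|^2\ge T_0\|\bs h\|^2/(2\nu)$ on $\mathcal H$ with probability at least $1-\alpha/24$.

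By the definition of least squares, $\|\bs X_0(\tilde{\bs\beta}-\bs\beta)\|$ is at most twice the largest norm of a projection of $(\varepsilon_t)_{t\le T_0}$ onto the image of one of the subspaces. Given $\bs X_0$, a chi-squared tail bound and a union bound show that this norm is at most $C\sqrt{s\ln N}$ with probability at least $1-\alpha/24$.
\end{proof}

\begin{lemma}[Debiasing]\label{lem:debias}
Let Assumption \ref{as:dim}(i) hold, and let $\zeta$ be supported on at most $2P$ consecutive integers. If $C_1=C_1(\alpha,\nu)$ is large enough, then for every model in $\cM$, with probability at least $1-\alpha$, inequality \eqref{eq:pilot} holds and
\[
|\hat\theta_\zeta-\bar{\bs\zeta}^\top\bs\beta|\le C\bigl\{\|\zeta\|/\sqrt T+\delta\,G(\zeta)\bigr\}.
\]
\end{lemma}

\begin{proof}
We have $B\ge T/(8n)\ge s\ln N$ and $|J|=mnB\ge mT/8$. The sets $\{1,\dots,mT_0\}$, $J_1,\dots,J_B$ lie in $\{1,\dots,mT\}$ and are more than $m(n-1)\ge q+P$ dates apart.

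\textit{Step 1: Feasibility.} Condition on $\bs U=(U_p)$. The covariance operator of the whole covariate process has spectrum in $[1/\nu,\nu]$. Apply its inverse to the process and keep the first coordinate. This gives a scalar series $x^\circ$, jointly Gaussian with $\bs x$, whose covariance operator is at most $\nu\bs I$ and which satisfies $\E[x^\circ_\tau x^{[i]}_{\tau'}]=\mathbb I(i=1,\tau=\tau')$. Put $w^\circ=\zeta*x^\circ$. Then
\[
\E[w^\circ_\tau\bs z_\tau]=\bar{\bs\zeta},\qquad\E(w^\circ_\tau)^4\le3\nu^2\|\zeta\|^4 .
\]
These weights are not observable. They serve only to bound the value of \eqref{eq:balance}.

Fix a node $v$, and let $\chi$ be the indicator sequence of its lags divided by $|v|^{1/2}$. The vectors $(w^\circ_\tau)_{\tau\in J}$ and $(|v|^{-1/2}\bs1_v^\top\bs z_\tau)_{\tau\in J}$ have covariances bounded by the matrices with entries
\[
\Gamma_1(\tau,\tau')=\nu\sum_i\zeta_{\tau-i}\zeta_{\tau'-i},\qquad\Gamma_2(\tau,\tau')=\nu\sum_j\chi_{\tau-j}\chi_{\tau'-j}.
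\]
Both are block diagonal, with $B$ identical blocks. One block of $\bs\Gamma_1\bs\Gamma_2$ has trace
\[
\nu^2\sum_j\sum_i\Bigl(\sum_{\tau\in J_1}\zeta_{\tau-i}\chi_{\tau-j}\Bigr)^2 .
\]
For fixed $j$, the dates $\tau\in J_1$ with $\chi_{\tau-j}\ne0$ form an interval of some length $b\le|v|$, and the sum over $i$ equals $\|\zeta*\iota_b\|^2/|v|$. The length $|v|$ occurs at most $mn$ times, and each shorter positive length occurs twice. As $mn\ge P$, the trace is at most $\nu^2mnG(\zeta)^2$. Hence
\[
\tr(\bs\Gamma_1\bs\Gamma_2)\le\nu^2|J|G(\zeta)^2,\qquad\lambda_{\max}(\bs\Gamma_1\bs\Gamma_2)\le\nu^2|J|G(\zeta)^2/B .
\]

Apply Lemma \ref{lem:HW} to all nodes with $\lambda=\ln(24M/\alpha)\le C\ln N\le CB$. For large $C_1$, the weights $w^\circ$ are feasible with probability at least $1-\alpha/12$. By Markov's inequality, $\ave((w^\circ)^4)\le C\|\zeta\|^4$ with the same probability. Let $\mathcal F$ be the event that \eqref{eq:pilot} holds, that \eqref{eq:balance} is feasible, and that its solution has $\ave(w^4)\le C\|\zeta\|^4$. Then $\PP(\mathcal F)\ge1-\alpha/4$.

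\textit{Step 2: Decomposition.} Put $\bs h=\bs\beta-\tilde{\bs\beta}$. For $0\le j<m$, let $Y_p(j)$ be the average of $w_\tau\bs z_\tau^\top\bs h$ over the $n$ positions $j,j+m,\dots$ of segment $p$. Then $\hat\theta_\zeta-\bar{\bs\zeta}^\top\bs\beta=R_1+R_2+R_3$, where
\[
R_1=\{\ave(w\bs z)-\bar{\bs\zeta}\}^\top\bs h,\qquad
R_2=\frac1{Bn}\sum_{t:\,mt\in J}w_{mt}\varepsilon_t,\qquad
R_3=\frac1B\sum_p\Bigl\{Y_p(U_p)-\frac1m\sum_jY_p(j)\Bigr\}.
\]
On $\mathcal F$, Lemma \ref{lem:rep} gives $|R_1|\le C\mu\sqrt s\,\|\bs h\|\le C\delta G(\zeta)$.

\textit{Step 3: Randomization.} Let $\bs Z_p$ list the vectors $\bs z_\tau$, $\tau\in J_p$, by position and without their dates. The weights, indexed by position, are functions of $\bs Z=(\bs Z_p)$ alone. The event $\mathcal F$ and the numbers $Y_p(j)$ are functions of $\bs Z$ and the pilot data.

Given $\bs U$, the pilot covariates and $\bs Z_1,\dots,\bs Z_B$ depend on $B+1$ stretches of $\bs x$ that are at least $q$ dates apart. Their joint law is therefore within $B\mathfrak b(q)\le\alpha/2$ in total variation of the product of their marginals \citep{Yu}. By stationarity, these marginals do not depend on $\bs U$. So the joint law of $\bs U$, the pilot data, the $\bs Z_p$ and $(\varepsilon_t)_{t>T_0}$ is within $\alpha/2$ of a law $\PP^*$ with the same marginals under which they are all independent.

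Under $\PP^*$, condition on $\bs Z$ and the pilot data. The second moment of $R_2$ is then $\sigma^2\ave(w^2)/(Bn)$. The terms of $R_3$ are independent and centered, so its second moment is at most
\[
\frac1{B^2m}\sum_{p,j}Y_p(j)^2\le\frac1B\ave\{w^2(\bs z^\top\bs h)^2\}\le\frac1B\bigl[\ave(w^4)\,\ave\{(\bs z^\top\bs h)^4\}\bigr]^{1/2}.
\]
Since $\bs h$ is independent of $\bs Z$ under $\PP^*$, we have $\E^*[\ave\{(\bs z^\top\bs h)^4\}\mid\bs h]\le3\nu^2\|\bs h\|^4$. It follows that
\[
\E^*\bigl[(R_2^2+R_3^2)\,\mathbb I(\mathcal F)\bigr]\le C\|\zeta\|^2\Bigl(\frac1T+\frac{s\ln N}{BT}\Bigr)\le\frac{C\|\zeta\|^2}T .
\]
For large $C$, the event $\mathcal F\cap\{|R_2+R_3|>C\|\zeta\|/\sqrt T\}$ has probability at most $\alpha/4$ under $\PP^*$, and hence at most $3\alpha/4$ under $\PP$. Adding $\PP(\mathcal F^c)\le\alpha/4$ completes the proof.
\end{proof}

\subsection{Proofs of the Main Results}\label{app:proofs}

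A potential has $\nabla_a\Phi(j)=-\Phi(j)$ for $0\le j<a$ and $\nabla_a\Phi(j-a)=\Phi(j)$ for $-a<j<0$. Therefore
\begin{equation}\label{eq:poincare}
\|\Phi\|\le\|\nabla_a\Phi\|\le a\|\nabla_1\Phi\| .
\end{equation}
For real $r\in[1,a]$, the tent $\Phi_r(j)=(1-|j|/r)_+$ is a potential with $\|\Phi_r\|^2\le3r$. Using $\|\nabla_b\Phi_r\|\le\min\{b\|\nabla_1\Phi_r\|,2\|\Phi_r\|\}$, we get
\begin{equation}\label{eq:tent}
\|\nabla_1\Phi_r\|^2\le\frac2r,\qquad\frac{\|\nabla_b\Phi_r\|}{\sqrt b}\le4\min\Bigl\{\sqrt{b/r},\sqrt{r/b}\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:known}]
The lower bound follows from Lemmas \ref{lem:flow} and \ref{lem:lower} with $\bs\xi=(\capa/4)\bs1_u$.

For the upper bound, let $\Phi$ be a potential and define $\zeta$ by \eqref{eq:zeta}. Then $\zeta$ is supported on $2a$ consecutive integers, $\bar{\bs\zeta}^\top\bs\beta=\theta$ on $\cM_u$, and $\|\zeta*\iota_b\|=\|\nabla_b\Phi\|$ for all $b$. Put $H=\max_{k\le l}\|\nabla_{a_k}\Phi\|^2/a_k$. By \eqref{eq:poincare}, $\|\nabla_b\Phi\|^2\le4\|\Phi\|^2\le4aH$ for all $b$. The first term in \eqref{eq:G} thus contributes at most $H$ for $k\le l$ and at most $4H$ for $k>l$. The second contributes at most $8H$. Hence $G(\zeta)^2\le12H$, and
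\begin{equation}\label{eq:GE}
\|\zeta\|/\sqrt T+\delta G(\zeta)\le4\,\cE(\Phi).
\end{equation}
Apply Lemma \ref{lem:debias} with a minimizing $\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
By Theorem \ref{th:known}, it suffices to bound $\capa$. Put $E_k=e_{k+1}+\delta K_k^{-1/2}$, so that $\Delta_k\asymp E_k+\sqrt{\delta E_k}$.

\textit{(i)} Let $\rho=\min\{1,E_k/\delta\}\ge K_k^{-1/2}$ and $r=\rho a_{k+1}\in[a_k,a_{k+1}]$. By \eqref{eq:tent},
\begin{equation}\label{eq:gap}
\cE(\Phi_r)\le C\Bigl\{\frac1{\sqrt{rT}}+\delta\sqrt{\frac{a_k}r}+\delta\sqrt{\frac r{a_{k+1}}}\Bigr\}=C\Bigl\{\frac{E_k}{\sqrt\rho}+\delta\sqrt\rho\Bigr\}\le C\Delta_k .
\end{equation}

Conversely, let $\Phi$ be a potential with Fourier transform $\hat\Phi$, and write $\cE=\cE(\Phi)$. Then $1=\Phi(0)\le\pi^{-1}\int_0^\pi|\hat\Phi|$. Cover $[0,\pi]$ by $[0,\pi/a]$ and the bands $I_r=[\pi/(2r),\pi/r]$, where $r=1,2,4,\dots$ and $r<a$. By the Cauchy--Schwarz inequality, Parseval's identity and \eqref{eq:poincare},
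\begin{equation}\label{eq:low}
\int_0^{\pi/a}|\hat\Phi|\le\frac{\pi\|\Phi\|}{\sqrt a}\le\frac{\pi\cE}{\max\{e_l,\delta\}} .
\end{equation}

For a band $I_r$, choose $k<l$ with $a_k\le r<a_{k+1}$. On this band, $2\sin(b\omega/2)\ge b/r$ for all $b\le r$. Parseval's identity for $\nabla_1\Phi$, $\nabla_{a_k}\Phi$ and $\nabla_{a_{k+1}}\Phi$ therefore gives
\[
\int_{I_r}|\hat\Phi(\omega)|^2\{X+Y\sin^2(a_{k+1}\omega/2)\}\,d\omega\le C\cE^2,\qquad
X=\frac{T^{-1}+\delta^2a_k}{r^2},\quad Y=\frac{\delta^2}{a_{k+1}} .
\]
The reciprocal of the expression in braces has period $2\pi/a_{k+1}\le2\pi/r$ and mean $\{X(X+Y)\}^{-1/2}$. Its integral over $I_r$ is thus at most $Cr^{-1}\{X(X+Y)\}^{-1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:band}
\int_{I_r}|\hat\Phi|\le\frac{C\cE}{\max\{rX,\ r\sqrt{XY}\}^{1/2}} .
\end{equation}
Now $rX\ge E_k^2/2$ and $r\sqrt{XY}\ge\delta E_k/2$, so \eqref{eq:band} is at most $C\cE/\Delta_k$. Also, \eqref{eq:low} is at most $C\cE/\Delta_{l-1}$. Summing these $O(\ln(2a))$ terms proves (i).

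\textit{(ii)} For any potential, $1=\sum_{j\ge0}\{\Phi(j)^2-\Phi(j+1)^2\}\le2\|\Phi\|\|\nabla_1\Phi\|$. Level $1$ gives $\cE\ge(T^{-1/2}+\delta)\|\nabla_1\Phi\|$. Level $l$ and \eqref{eq:poincare} give $\cE\ge\delta a^{-1/2}\|\Phi\|$. Multiplying, $2\cE^2\ge\delta e_l+\delta^2a^{-1/2}$. In addition, $1=\Phi(0)-\Phi(a)\le\sqrt a\|\nabla_1\Phi\|$ gives $\cE\ge e_l$. This proves the lower bound. If $l=2$, then $K_1=a$ and \eqref{eq:gap} matches it.

\textit{(iii)} Put $R=\delta/e_l$. If $R\le1$, then $e_l\le\capa\le\cE(\Phi_a)\le Ce_l$, as claimed. Otherwise let $Q=1+\lfloor\log_2\min\{a,R\}\rfloor$, which is of the order of the logarithm in the statement. Let $\Phi$ be the average of the tents of widths $a2^{-i}$, $0\le i<Q$. For each $b$, the second bound in \eqref{eq:tent} sums over these widths to at most a constant. Hence
\[
\cE(\Phi)\le C(2^{Q/2}e_l+\delta)/Q\le C\delta/Q .
\]
Conversely, $rX\ge1/(rT)+\delta^2/\bar K$, so \eqref{eq:band} is at most $C\cE\min\{\sqrt{rT},1/\delta\}$ for any potential. The bands with $r\le a/R^2$ contribute a geometric sum of at most $C\cE/\delta$. There are at most $CQ$ other bands. With \eqref{eq:low}, we get $1\le CQ\cE/\delta$. Together with $\cE\ge e_l$, this proves (iii).
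\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unknown}]
\textit{(i)} The lower bound holds because $\cM_u\subset\cM$. For the upper bound, take $\zeta=\bs1_u/a$. Then $\|\zeta\|=a^{-1/2}$, and $\|\zeta*\iota_b\|^2\le b$ by Young's inequality. So $G(\zeta)^2\le2$, and Lemma \ref{lem:debias} applies.

\textit{(ii)} By (i) and Corollary \ref{cor:explicit}(ii), it remains to show that $\cR(\cM)\ge c\delta$ when $l\ge2$. Let $b=a_{l-1}\in[a/\bar K,a/2]$ and $\delta'=\delta/(2\bar K^2)$. Let $f_{l-1}$ equal $\delta'/b$ on $\{j_0,\dots,j_0+b-1\}$ and zero elsewhere, and let the other $f_k$ vanish. Then $\sqrt b\|f_{l-1}\|=\delta'\le\delta$. The triangle $f_{l-1}*\iota_b$ is supported in $u$ and has increments at most $\delta'/b$ in absolute value. Its average over $u$ is $\delta'b/a\ge\delta'/\bar K$.

Take the lowest level at which $u$ splits into at most $s/2$ nodes. Their span is either one or below $2\bar Ka/s$. Let $\bs\xi$ replace the triangle by its average on each of these nodes. This preserves the average over $u$, and
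\[
\|\bs\xi-f_{l-1}*\iota_b\|\le\sqrt a\cdot\frac{2\bar Ka}s\cdot\frac{\delta'}b\le\frac{\sqrt a\,\delta}s=\sqrt{\frac am}\,\frac{\ln N}T\le\frac1{\sqrt T}.
\]
The last step uses $(a/m)\ln^2N\le ns\ln N\le T$. Lemma \ref{lem:lower} gives the claim.

\textit{(iii)} The lower bound is Corollary \ref{cor:explicit}(ii). For the upper bound, take the tent $\Phi_r$ of \eqref{eq:gap} with $k=1$, and define $\zeta$ by \eqref{eq:zeta}. Assumption \ref{as:dim} gives $\delta/e_2=s\ln N\sqrt{a/(mT)}\le\sqrt{s\ln N}\le s$. Hence $r\ge a/s\ge s^2\ln N$.

Put $\bs d=\bs1_u/a-\bar{\bs\zeta}$ and estimate $\theta$ by $\hat\theta_\zeta+\bs d^\top\tilde{\bs\beta}$. Every node is a root or a leaf. We have $\bs d^\top\bs1_v=0$ for roots and $|\bs d^\top\bs1_v|\le1/r$ for leaves. On the event of Lemma \ref{lem:debias}, Lemma \ref{lem:rep} and \eqref{eq:pilot} therefore give
\[
|\bs d^\top(\tilde{\bs\beta}-\bs\beta)|\le\frac{Cs}r\sqrt{\frac{\ln N}T}\le\frac C{\sqrt{rT}} .
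\]
By \eqref{eq:GE} and \eqref{eq:gap}, the total error is at most $C\Delta_1$, which is the stated order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Corollary \ref{cor:explicit}(ii) and Theorem \ref{th:unknown}(i) give
\[
c\sqrt{\delta e_l}\le\cR(\cM_u)\le\cR(\cM)\le C(e_l+\delta).
\]
Each minimax error is thus $O(e_l)$ exactly when $\delta/e_l=s\ln N\sqrt{a/(mT)}$ is bounded.
\end{proof}

\end{document}
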